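# Sharp Bounds on the Number of Detectors in Compressive Target Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the number of linear measurements that an optimally designed sensor needs to identify one of $m$ known targets in a colored Gaussian background. The characterization holds for every dictionary, prior and background covariance. The governing quantity is the *background load*, a weighted count of the background modes that a sensor passes. A sensor with $K$ detectors has load at most $K$. Conversely, any sensor with load $D$ can be replaced by one with $D+(1+o(1))\log m$ detectors, at a vanishing cost in signal-to-noise ratio and error probability. The constant $1$ is sharp. With $O(\log(m/\delta))$ extra detectors, error probability $\delta$ is retained up to any fixed factor greater than one, without any increase in signal strength. These results yield a polynomial-time design that competes with the globally optimal sensing matrix. Its additive logarithmic overhead is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

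## 1 Introduction

A compressive imager can identify a target from a few projections without reconstructing it. The main obstacle is the background, which passes through the optics together with the target and cannot be overcome by raising the gain. Krishnamurthy, Willett and Raginsky [1] analyzed this problem with a whitening filter and a random sensing matrix. Their guarantee sees the geometry of the dictionary only through its minimum distance, and it requires a weak background.

A system designer faces a more specific question. For the dictionary and background at hand, how many detectors does the *best* sensor need, and how can it be built? This is a rank-constrained minimization of a multiclass Bayes error. We show that the rank can be replaced by a trace, and that the worst-case price of doing so is asymptotically $\log m$ detectors. Logarithms are natural unless a base is shown.

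### 1.1 Problem formulation

Let $\{f^{(1)},\dots,f^{(m)}\}\subset\mathbb R^N$, $m\ge2$, be a dictionary with prior probabilities $p_1,\dots,p_m$. As in [1], at each location we observe

$$z=\Phi(\alpha f^*+b)+w, \tag{1}$$

where

- $f^*$ is drawn from the dictionary, and its strength $\alpha>0$ is known;
- $\Phi\in\mathbb R^{K\times N}$ has one row per detector;
- $b\sim\mathcal N(0,\Sigma_b)$, with $\Sigma_b\succ0$, is the background;
- $w\sim\mathcal N(0,\sigma^2I)$ is sensor noise, and $f^*,b,w$ are independent.

We call $\Phi$ *admissible* if $\Phi\Sigma_b\Phi^T\preceq\gamma\sigma^2I$. The gain limit $\gamma>0$ is arbitrary, and none of our constants depends on it. The unconstrained model of [1] is the limit $\gamma\to\infty$. The *background load* of $\Phi$ is

$$D(\Phi)=(1+\gamma^{-1})\operatorname{tr}\!\big[\Phi\Sigma_b\Phi^T(\Phi\Sigma_b\Phi^T+\sigma^2I)^{-1}\big].$$

An admissible matrix with $K$ rows has $D(\Phi)\le K$. A matrix with many weak rows can have a load far below its rank.

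### 1.2 Performance metric

We use the error probability $P_e$ of the maximum a posteriori (MAP) detector and the equivocation $h$, the conditional entropy of the target given $z$. By [1, Theorem 2], the worst-case positive false discovery rate over independent locations satisfies

$$\mathrm{pFDR}_{\max}\le \frac{P_e}{1-\max_jp_j-P_e} \tag{2}$$

whenever the denominator is positive. If strengths vary with location, $P_e$ is evaluated at the smallest one.

Among admissible matrices with $P_e\le\delta$, let $K^*(\alpha,\delta)$ be the least number of rows and $D^*(\alpha,\delta)$ the least load. Thus $D^*\le K^*$.

### 1.3 Previous investigations

Random projections for classification are studied in [1, 2], and the penalty for noise that precedes the projection is studied in [3]. Reboredo et al. [4] bound the number of designed measurements for low-rank Gaussian classes as the noise vanishes. Hamsici and Martinez [5] treat the Bayes-optimal one-dimensional projection through a family of convex problems. For general rank, a common approach is gradient ascent on mutual information [6, 7], which comes without a global guarantee.

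Semidefinite relaxations have been used for criteria based on pairwise distances [8, 9]. Tantipongpipat et al. [10] preserve $g$ linear functionals of a relaxed solution with about $\sqrt{2g}$ extra dimensions. For all pairwise distances this is about $m$, which permits no compression beyond the span of the dictionary. Random rank reduction [11] distorts distances by a relative amount of order $\sqrt{(\log m)/K}$. It also ignores the eigenvalue constraint imposed by the background. We therefore work directly with the risk.

Several of our tools are borrowed. The gradient, Hessian and concavity of Gaussian mutual information appear in [12–14], and our smooth proxy for $P_e$ is Arimoto's [15]. Removing measurements one at a time and averaging over a small change in signal-to-noise ratio are devices from the theory of linear estimation with independent signal entries [16, 17]. Our use of reverse hypercontractivity follows [18].

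### 1.4 Contributions

We obtain the following results, with no assumption on the geometry of the dictionary or the strength of the background.

- A *design rule* converts any sensor into one whose number of rows exceeds the original load by a logarithmic term.
- The *optimal overhead* is $(1+o(1))\log m$, with a matching converse.
- A *polynomial-time design* competes with the global optimum, and its overhead is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Whitening and relaxing the design problem

Put $x_j=\alpha\sqrt{\gamma/(1+\gamma)}\,\Sigma_b^{-1/2}f^{(j)}$. The whitening filter of [1] turns (1) into $Ax+\xi$, where $x\in\{x_j\}$, $\xi\sim\mathcal N(0,I)$, and

$$A=\sqrt{1+\gamma^{-1}}\,(\Phi\Sigma_b\Phi^T+\sigma^2I)^{-1/2}\Phi\Sigma_b^{1/2}.$$

This experiment depends only on the *precision matrix* $J=A^TA$, and is equivalent to

$$y=J^{1/2}x+\xi. \tag{3}$$

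We write $P_e(J)$ and $h(J)$ for its performance. Precisions of independent observations add, so both quantities decrease as $J$ increases in the semidefinite order. Replacing $J$ by $tJ$ amounts to multiplying the target power $\alpha^2$ by $t$.

A singular value decomposition shows that admissible matrices give exactly the precisions $0\preceq J\preceq I$, and that $D(\Phi)=\operatorname{tr}J$. The best sensors with $K$ rows therefore correspond to orthogonal projections $P$ of rank at most $K$. If $P=OO^T$ with $O^TO=I$, then $P$ is realized by

$$\Phi=\sigma\sqrt\gamma\,O^T\Sigma_b^{-1/2}.$$

Compressing $J$ to the span of the $x_j$ preserves the experiment and does not increase the trace. We may thus assume $N\le m$.

## 3 Dictionary signal detection with few detectors

### 3.1 Design rule

The rule takes a matrix $0\preceq J\preceq I$ and a positive integer $r$, and returns a random projection. It repeatedly discards a random direction from the weakest eigenspace and amplifies what remains.

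First raise all eigenvalues below $1/m$ to $1/m$. If $N\le r+1$, return $I$. Otherwise let $\Pi$ project onto the $r+1$ lowest eigenvectors, and raise their eigenvalues to the largest among them, called the *level* $\lambda$.

At every stage the matrix equals $\lambda\Pi+J_0$. Here $J_0$ acts on the orthogonal complement of the range of $\Pi$ and has eigenvalues $\lambda\le\mu_1\le\mu_2\le\cdots$. We pad this list with $\infty$. While $\lambda<1$, repeat the following.

1. Put $a=\operatorname{rank}\Pi-r$ and $\lambda^+=\min\{\lambda a/(a-1),\,\mu_a,\,1\}$. The first entry is infinite when $a=1$.
2. If $\lambda^+=\lambda a/(a-1)$, perform a *deletion*: replace $\Pi$ by $\Pi-uu^T$, where $u$ is a uniformly random unit vector in its range.
3. Adjoin to $\Pi$ the eigenvectors of those among $\mu_1,\dots,\mu_a$ that are at most $\lambda^+$. Set the level to $\lambda^+$.

The levels and ranks are deterministic, and always $a\ge1$. The following lemma is proved in Appendix A.

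**Lemma 1.** *After at most $2N+1$ steps the rule returns a projection whose rank $K$ satisfies*

$$K\le\operatorname{tr}J+r+5+2\log_2(eK).$$

### 3.2 An achievable bound and its converse

The next theorem is the main result.

**Theorem 1.**

*(a) For each $\zeta\in(0,1)$ there is an $m_0(\zeta)$ with the following property. For every dictionary of size $m\ge m_0$, every prior and every $0\preceq J\preceq I$, the design rule, applied to a suitable multiple of $J$ with suitable $r$, gives a projection $P$ with*

$$\operatorname{rank}P\le\operatorname{tr}J+(1+\zeta)\log m,\qquad 
\mathsf E\,P_e\big((1+\zeta)P\big)\le(1+\zeta)P_e(J)+\frac1{\log m}.$$

*(b) For each $c<1$ there are $\zeta>0$ and a sequence of equiprobable dictionaries and matrices $0\preceq J\preceq I$, with $m\to\infty$ and $P_e(J)\to0$, such that every projection of rank at most $\operatorname{tr}J+c\log m$ has $P_e((1+\zeta)P)\ge\zeta$.*

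A larger constant removes the increase in target power. It also covers every $m$ and arbitrarily small error probabilities.

**Theorem 2.** *Let $\beta\ge1$, $\eta\in(0,1)$ and $r=\lceil50\beta^2\log(2\beta m/\eta)\rceil$. For every $0\preceq J\preceq I$, the design rule gives*

$$\operatorname{rank}P\le\operatorname{tr}J+60\beta^2\log(2\beta m/\eta).$$

*If $\beta>1$, then $\mathsf E\,P_e(P)\le\frac{\beta}{\beta-1}P_e(J)+\eta$. If $\beta=1$, then $\mathsf E\,h(P)\le h(J)+\eta$.*

The proofs are in Appendices B–D. We note four consequences.

1. The least load determines the least number of detectors. Besides $D^*\le K^*$, we have, for $m\ge m_0(\zeta)$,
$$K^*\Big(\sqrt{1+\zeta}\,\alpha,\ (1+\zeta)\delta+\tfrac1{\log m}\Big)\le D^*(\alpha,\delta)+(1+\zeta)\log m.$$
For all $m$ and $\epsilon,\delta\in(0,1)$,
$$K^*\big(\alpha,(1+\epsilon)\delta\big)\le D^*(\alpha,\delta)+O\Big(\epsilon^{-2}\log\frac m{\epsilon\delta}\Big).$$

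2. The overhead does not grow with the load, the ambient dimension or the condition number of $\Sigma_b$. There is no counterpart of the condition $\lambda_{\max}(\Sigma_b)=O(K/N)$ in [1, Theorem 3].

3. Some realization of $P$ does at least as well as the expectation. This single matrix can be used at all locations, and (2) bounds its worst-case pFDR.

4. For $t\ge1$, scaling $J$ gives $D^*(\sqrt t\,\alpha,\delta)\le D^*(\alpha,\delta)/t$. Hence, for every dictionary, doubling the target power at least halves the required number of detectors, up to the slack in item 1.

## 4 Computationally efficient design

Unlike $P_e$, the equivocation is convex in $J$. It can therefore be minimized over

$$\mathcal J_k=\{J:\ 0\preceq J\preceq I,\ \operatorname{tr}J\le k\},$$

which contains every sensor with $k$ rows. Let $\rho=\max_{i,j}\|x_i-x_j\|^2$.

**Theorem 3.**

*(a) Given $k$ and $\eta\in(0,1)$, a randomized algorithm using $\mathrm{poly}(N,m,\rho,1/\eta)$ operations returns a projection with*

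$$\operatorname{rank}P\le k+60\log(2m/\eta),\qquad \mathsf E\,h(P)\le\min_{\mathcal J_k}h+2\eta .$$

*If some admissible sensor with $k$ rows has error probability $\delta$, then $\mathsf E\,P_e(P)\le\delta\log(em/\delta)+2\eta$.*

*(b) Consider equiprobable dictionaries $\{x_j\}$ with polynomially bounded integer coordinates, for which some projection of a given rank $k$ has $P_e\le m^{-3}$. There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $1/2$, a projection with $P_e\le m^{-2}$ and rank at most $k+c\log m$. The same holds for rank at most $Bk$, for every constant $B\ge1$.*

The proof is in Appendix E. For large $m$, part (a) with $\eta=m^{-3}$ solves the problem in part (b) with $k+O(\log m)$ rows. Thus an additive logarithmic guarantee is attainable, although no constant-factor guarantee is.

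## 5 Conclusion

The number of detectors needed for compressive target detection equals the least background load, up to an additive term whose worst-case value is asymptotically $\log m$. The result compares with the best sensor for each individual dictionary.

The sharp constant is proved for large $m$, with an arbitrarily small increase in target power. The efficient design is nearly optimal in equivocation, but it may lose a logarithmic factor in error probability. Removing these losses, and handling nonnegative masks or a total light budget, remain open.

## Appendix A. Proof of Lemma 1

The case $N\le r+1$ is immediate. Otherwise, every step except the last deletes a direction or adjoins an eigenvector, which bounds the number of steps. When $\lambda=1$, the matrix is a projection.

We track the current trace minus $r\lambda$. This quantity starts at most at $\operatorname{tr}J+1$ and ends at $K-r$. Consider a step that adjoins $g\le a$ eigenvectors.

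- With a deletion, $\lambda^+(a-1)=\lambda a$, so the quantity grows by at most $g(\lambda^+-\lambda)$.
- Without a deletion, it grows by at most $(a+g)(\lambda^+-\lambda)$. In this case $g=a$ unless the step is the last.

Always $\lambda^+-\lambda\le\lambda^+/a$. The last step therefore costs at most $2$. The steps with $a=1$ cost at most $2$ in total, by telescoping. Each remaining step costs at most $2\lambda^+g/a$.

Put $T=\lambda a$. Every step satisfies $T^+\ge T(1+g/a)$, so $g/a\le\log_2(T^+/T)$, and $T\le K$ throughout. When $a\ge2$ we also have $T\ge\lambda^+$. Summing over the remaining steps gives

$$\sum\lambda^+\log_2\frac{T^+}{T}=\int_0^1\sum_{\lambda^+>v}\log_2\frac{T^+}{T}\,dv\le\int_0^1\log_2\frac Kv\,dv=\log_2(eK).\qquad∎$$

## Appendix B. The effect of a deletion

Write $H=\log m$. Let $q_j(y)=p_j\varphi(y-J^{1/2}x_j)$, where $\varphi$ is the standard Gaussian density. For $\beta\ge1$ define

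$$\nu_j=\frac{q_j^\beta}{\|q\|_\beta^\beta},\qquad \mathbb E_J\,g=\int g(y)\,\|q(y)\|_\beta\,dy .$$

This measure has mass at most one. Let $\bar x$ and $C$ be the mean and covariance of the $x_j$ under $\nu$. For $\beta=1$, $\nu$ is the posterior and $\mathbb E_J$ is the ordinary expectation. Set

$$L_1=h,\qquad L_\beta=\frac\beta{\beta-1}\Big(1-\int\|q\|_\beta\,dy\Big)\quad(\beta>1).$$

If a probability vector has largest entry $t$, its $\ell_\beta$ norm lies between $t$ and $t^{1-1/\beta}\le1-(1-1/\beta)(1-t)$. Its entropy is at least $1-t$. Hence

$$P_e\le L_\beta\quad(\beta\ge1),\qquad L_\beta\le\tfrac\beta{\beta-1}P_e\quad(\beta>1). \tag{4}$$

**Lemma 2.**

*(i) For symmetric $\Delta$, the first two derivatives of $L_\beta$ in direction $\Delta$ satisfy*

$$\partial_\Delta L_\beta=-\tfrac\beta2\,\mathbb E_J\operatorname{tr}(C\Delta),\qquad \partial_\Delta^2L_\beta\le\tfrac{\beta^3}2\,\mathbb E_J\operatorname{tr}(C\Delta C\Delta),$$

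*with equality for $\beta=1$. In particular, $L_\beta$ is nonincreasing and $h$ is convex.*

*(ii) Let $\beta=1$, $g=u^TCu$, and let $F$ be smooth. The derivative of $\mathbb E_JF(g)$ in direction $J$ is*

$$\mathbb E_J\big[\tfrac12F''(g)\|\nabla_yg\|^2-F'(g)\,u^TCJCu\big].$$

*(iii) Put $d_{ij}=(x_i-x_j)^TJ(x_i-x_j)$. For every function $F\ge0$,*

$$\mathbb E_J\sum_{i,j}\nu_i\nu_jF(d_{ij})\le m\sup_{t\ge0}F(t)e^{-t/8}.$$

*Proof.* Let $\ell_j=\langle J^{1/2}x_j,\xi\rangle-\frac12x_j^TJx_j$ with $\xi\sim\mathcal N(0,I)$, and put $W_j=p_je^{\ell_j}$. If $\Psi$ is homogeneous of degree one, then $\int\Psi(q)\,dy=\mathsf E\,\Psi(W)$. By the Gaussian heat equation, its derivative in direction $\Delta$ is $\mathsf E\,\mathcal L\Psi$, where

$$\mathcal L=\tfrac12\sum_{i,j}x_i^T\Delta x_j\,\partial_i\partial_j-\tfrac12\sum_jx_j^T\Delta x_j\,\partial_j,\qquad\partial_j=\partial/\partial\ell_j .$$

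For the functions used here, all derivatives are bounded by a constant times $\sum_jW_j$. The formulas thus extend continuously to singular $J$. The chain rule along curves of singular matrices follows by adding a vanishing multiple of $I$.

Since $\sum_j\partial_j\Psi=\Psi$, translating all the $x_j$ by one vector does not change $\mathcal L\Psi$. We may therefore assume $\bar x=0$ at the point of evaluation. Put $Z=\|W\|_\beta$. We have $\partial_jZ=Z\nu_j$ and $\partial_i\nu_j=\beta\nu_j(\mathbf 1_{i=j}-\nu_i)$. For symmetric $B$, these give

$$\mathcal LZ=\tfrac{\beta-1}2Z\operatorname{tr}(C\Delta),$$

$$\mathcal L\operatorname{tr}(CB)=\tfrac{\beta(\beta-1)}2\operatorname{Cov}_\nu(x^TBx,\,x^T\Delta x)-\beta^2\operatorname{tr}(C\Delta CB).$$

Moreover $\sum_jx_j\partial_jZ=0$, so $\mathcal L(Zg)=g\,\mathcal LZ+Z\,\mathcal Lg$ for any smooth function $g$ of $\nu$. For $\beta=1$ we also have $\mathcal L(Z\log Z-\sum_jW_j\log W_j)=-\frac12Z\operatorname{tr}(C\Delta)$. This proves the first-derivative formula. With $g=\operatorname{tr}(C\Delta)$,

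$$\mathcal L(Zg)=Z\Big[\tfrac{\beta-1}2g^2+\tfrac{\beta(\beta-1)}2\operatorname{Var}_\nu(x^T\Delta x)-\beta^2\operatorname{tr}(C\Delta C\Delta)\Big].$$

Dropping the first two terms, which are nonnegative, completes (i). Taking $\beta=1$, $B=uu^T$ and $\Delta=J$, and using the chain rule, gives (ii).

For (iii), note that $\|q\|_\beta\nu_i\nu_j\le\|q\|_\beta(\nu_i\nu_j)^{1/(2\beta)}=\sqrt{q_iq_j}$. The right side integrates to $\sqrt{p_ip_j}\,e^{-d_{ij}/8}$, and $\sum_{i,j}\sqrt{p_ip_j}\le m$. ∎

Now consider a deletion, with $n=\operatorname{rank}\Pi=a+r$. We carry it out continuously. For $t\in[0,1]$ let

$$J_t=J_0+\lambda_t(\Pi-tuu^T),\qquad\lambda_0=\lambda,\qquad\frac{\dot\lambda_t}{\lambda_t}=\frac1{n-t\Lambda},\qquad\Lambda=n(1-e^{-2r/n}),$$

where $J_0$ on the right is the untouched part from Section 3.1. Since $\Lambda\ge2r(n-r)/n$,

$$\log\frac{\lambda_1}{\lambda}=\frac{2r}{n\Lambda}\le\frac1a\le\log\frac a{a-1}.$$

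Thus $\lambda_1\le\lambda^+$. The whole design rule consists of these paths and of operations that increase the matrix. We call any matrix visited at a fixed stage and time *intermediate*, including the output.

With $\Pi_u=\Pi-uu^T$ and $C$ evaluated at $J_t$, define

$$U=\lambda_t\,u^TCu,\qquad S=\lambda_t\operatorname{tr}(C\Pi_u),\qquad V=\lambda_t^2\|\Pi_uCu\|^2 .$$

Let $\langle\cdot\rangle$ denote $\mathbb E_{J_t}$ followed by the average over $u$ and all earlier random directions.

**Lemma 3.** *Suppose that, for some $\Theta\ge0$, throughout every deletion*

$$\beta^2\langle US+V\rangle\le(\Lambda-1)\langle U\rangle+\Theta. \tag{5}$$

*Then every intermediate matrix $J'$ satisfies $\mathsf E\,L_\beta(J')\le L_\beta(J)+\beta\Theta H/2$. The same holds if both hypothesis and conclusion are averaged over an independent random scaling of the dictionary.*

*Proof.* Fix $t>0$ and regard $L_\beta(J_t)$ as a function of $u$ on the unit sphere. Its spherical Laplacian has mean zero. Along the great circle through $u$ with unit tangent $e$, the first two derivatives of $uu^T$ are $ue^T+eu^T$ and $2(ee^T-uu^T)$. By Lemma 2(i), the second derivative of $L_\beta$ along this circle is at most

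$$\beta t\lambda_t\,\mathbb E_{J_t}[e^TCe-u^TCu]+\beta^3t^2\lambda_t^2\,\mathbb E_{J_t}\big[(e^TCe)(u^TCu)+(e^TCu)^2\big].$$

Sum over an orthonormal basis of the range of $\Pi_u$ and average. This gives

$$(n-1)\langle U\rangle-\langle S\rangle\le t\beta^2\langle US+V\rangle .$$

The first-derivative formula and (5) now yield

$$\frac d{dt}\mathsf E\,L_\beta(J_t)=\frac\beta2\frac{\dot\lambda_t}{\lambda_t}\Big[(n-1)\langle U\rangle-\langle S\rangle-t(\Lambda-1)\langle U\rangle\Big]\le\frac{\beta\Theta}2\frac{\dot\lambda_t}{\lambda_t}.$$

The level increases from at least $1/m$ to $1$, so the integrals of $\dot\lambda_t/\lambda_t$ sum to at most $H$. All other operations decrease $L_\beta$. The argument is linear in the averages, which gives the last assertion. ∎

We also need some moment bounds. Let $\tau$ be the maximum of $(u^Tv)^2/\|\Pi_uv\|^2$ over differences $v=x_i-x_j$ with $\Pi v\ne0$, or zero if there are none. Since $C=\frac12\sum\nu_i\nu_j(x_i-x_j)(x_i-x_j)^T$,

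$$U\le\tau S,\qquad V\le US,\qquad S\le\tfrac12\sum_{i,j}\nu_i\nu_jd_{ij}. \tag{6}$$

Each ratio defining $\tau$ is distributed as a quotient of independent $\chi^2_1$ and $\chi^2_{n-1}$ variables. Its $l$-th moment is $\prod_{i=1}^l\frac{2i-1}{n-1-2i}$. Hence

$$\mathsf E\,\tau^l\le m^2\qquad\text{for integers }1\le l\le(n-1)/4. \tag{7}$$

## Appendix C. Proof of Theorem 1

Fix $\epsilon=\zeta/10$ and $r=\lceil(1+\epsilon)H\rceil$. Call a quantity *negligible* if it is $O(H^{-l})$ for every fixed $l$. All asymptotic estimates are for $m\to\infty$, uniformly in the dictionary, the prior, $J$ and the stage of the rule.

Since $n\ge H$, (7) with $l=\lfloor(n-1)/4\rfloor$ gives $\mathsf E\tau^2=O(1)$. The variable $\tau$ does not depend on $y$. Splitting at $d_{ij}=16H$ and using Lemma 2(iii), we obtain, for each fixed $l$,

$$\Big\langle(1+\tau^2)\sum_{i,j}\nu_i\nu_jd_{ij}^{\,l}\Big\rangle=O(H^l). \tag{8}$$

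We first show that the rule preserves a smoothed equivocation.

**Lemma 4.** *Let $\kappa=\sqrt H$, let $s$ have density $\kappa s^{\kappa-1}$ on $(0,1)$, and put $\tilde h(J)=\mathsf E_s\,h(sJ)$. For every intermediate matrix $J'$, we have $\mathsf E\,\tilde h(J')\le\tilde h(J)+\text{negligible}$.*

*Proof.* Take $\beta=1$, scale the dictionary by $\sqrt s$, and include $s$ in the average $\langle\cdot\rangle$. We verify (5) with negligible $\Theta$.

*Averaging over the strength.* Let $F\ge0$ be smooth, increasing and concave. By Lemma 2(ii) and $J_t\succeq\lambda_t\Pi_u$,

$$s\frac d{ds}\mathbb E\,F(U)\le\mathbb E\big[UF'(U)-F'(U)V+\tfrac12F''(U)\|\nabla_yU\|^2\big].$$

Integrate against $\kappa s^{\kappa-1}$. Integration by parts shows that the left side contributes at least $-\kappa\langle F(U)\rangle$. Since $UF'(U)\le F(U)$,

$$\big\langle F'(U)V-\tfrac12F''(U)\|\nabla_yU\|^2\big\rangle\le(\kappa+1)\langle F(U)\rangle .$$

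Put $\theta=H^{-1/4}$, $\epsilon_0=\exp(-H^{1/8})$ and $\psi^2=(U+\epsilon_0)^{1-\theta}$. The choices $F(U)=U$ and $F(U)=\psi^2$ give

$$\langle V\rangle\le(\kappa+1)\langle U\rangle,\qquad\langle\|\nabla_y\psi\|^2\rangle\le\frac{\kappa+1}{2\theta}\langle\psi^2\rangle\le H^{3/4}\langle\psi^2\rangle. \tag{9}$$

*A weighted entropy inequality.* Let $d=n-1$. Condition on $s$, on the random directions, and on the part of $y$ orthogonal to the range of $\Pi_u$. Let $\pi$ be the resulting posterior, and let $q$ be the conditional density of $\Pi_uy\in\mathbb R^d$. It is a mixture of standard Gaussians with weights $\pi$. Hence, with derivatives taken in $\mathbb R^d$,

$$\operatorname{tr}\nabla^2\log q=S-d,\qquad-\log q=\mathrm{KL}(\nu\|\pi)+\tfrac12\|\nabla\log q\|^2+\tfrac12S+c_d,$$

where $e^{-c_d}$ is the normalizing constant of the standard Gaussian density.

Consider the probability density proportional to $\psi^2q$. Let $\bar S,\bar B,\bar A,\bar G,\bar R$ be the respective means under this density of

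$$S,\qquad\mathrm{KL}(\nu\|\pi),\qquad\|\nabla\log q\|^2,\qquad\|\nabla\log\psi\|^2,\qquad2\nabla\log\psi\cdot\nabla\log q.$$

Integration by parts gives $\bar R=d-\bar S-\bar A$. The Fisher information of the density is therefore

$$\mathcal I=\bar A+2\bar R+4\bar G=d-\bar S+\bar R+4\bar G.$$

Its differential entropy is at most its mean of $-\log q$, which is $\bar B+\frac12(d-\bar R)+c_d$. Stam's inequality [19] states that the entropy is at least $c_d+\frac d2\log(ed/\mathcal I)$. For every $v>0$, this is at least $c_d+\frac d2\log v+d-\frac v2\mathcal I$. Combining the two bounds gives

$$v\bar S\le2\bar B+d(v-1-\log v)+(v-1)\bar R+4v\bar G .$$

If $\bar R\ge0$, then $\bar A\le d$, so Cauchy–Schwarz gives $\bar R\le2\sqrt{d\bar G}$. Take $v=e^{2H/d}$ and recall that $d\ge H$. With $\Lambda_0=d(1-e^{-2H/d})\le2H$, we obtain

$$\bar S\le\Lambda_0+2(\bar B-H)_++4\sqrt{H\bar G}+4\bar G. \tag{10}$$

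The true label $j$ satisfies $\Pr\{\log(1/\pi_j)>H+w\}\le e^{-w}$, and $\mathrm{KL}(\nu\|\pi)\le\sum_j\nu_j\log(1/\pi_j)$. Jensen's inequality thus gives

$$\big\langle(\mathrm{KL}(\nu\|\pi)-H-\sqrt H)_+^2\big\rangle\le2e^{-\sqrt H}.$$

Also $\langle\psi^4\rangle=O(H^2)$, by (6) and (8). Multiply (10) by $\int\psi^2q$, average over the conditioning, and use Cauchy–Schwarz and (9). The result is

$$\langle\psi^2S\rangle\le\big(\Lambda_0+O(H^{7/8})\big)\langle\psi^2\rangle+\text{negligible}.$$

*Returning to $U$.* We have $\epsilon_0^{-\theta}=1+o(1)$, and

$$\psi^2\le\epsilon_0^{-\theta}(U+\epsilon_0),\qquad U\le\epsilon_0^{-\theta}\psi^2+\epsilon_0(U+\epsilon_0)^2 .$$

The second inequality follows by comparing $U+\epsilon_0$ with $1/\epsilon_0$. By (6) and (8), $\langle(U+\epsilon_0)^2S\rangle=O(H^3)$. Together with (9), this proves

$$\langle US+V\rangle\le(\Lambda_0+o(H))\langle U\rangle+\text{negligible}.$$

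Finally, $d(1-e^{-2H/d})$ increases with $d$, and $n\ge r$. Therefore

$$\Lambda-\Lambda_0\ge n\big(e^{-2H/n}-e^{-2r/n}\big)\ge2e^{-2}\epsilon H.$$

Thus (5) holds for large $m$, and Lemma 3 applies. ∎

### Proof of part (a)

We use Lemma 4 to keep the posterior localized throughout the rule. Localization then allows us to apply Lemma 3 with large $\beta$.

*Step 1: discard hopeless targets.* Call a target good if the MAP detector for $J$ identifies it with probability at least $\epsilon$. Let $g$ be the prior mass of the good targets, and let $P_e^{\rm good}$ be the Bayes error under the conditional prior. For every $J'$,

$$P_e(J')\le gP_e^{\rm good}(J')+1-g,\qquad gP_e^{\rm good}(J)+1-g\le\frac{P_e(J)}{1-\epsilon}. \tag{11}$$

If $g=0$, the error bound is trivial. In Steps 2–4 we use the conditional prior.

*Step 2: obtain a short list.* From an observation $y$ of precision $(1+\epsilon)J$, simulate one of precision $J$ by adding noise. Let $F_j(y)$ be the probability that the original MAP detector then outputs $j$, so that $\sum_jF_j\le1$. Under a good target $j$, $F_j=T_\omega\mathbf 1_E(\xi)$. Here $T_\omega$ is the Gaussian noise operator with correlation $\omega=(1+\epsilon)^{-1/2}$, and $E$ has Gaussian measure at least $\epsilon$.

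Borell's inequality [20] states that $\|T_\omega F\|_{p'}\ge\|F\|_p$ for $F\ge0$, $p'<p<1$ and $\omega^2\le(1-p)/(1-p')$. Taking $p=-p'=\epsilon/(2+\epsilon)$ gives $\mathsf E\,F_j^{-p}\le1/\epsilon$.

Put $M=\lceil e^{\sqrt H}\rceil$. The list $\{j:F_j(y)\ge1/M\}$ has at most $M$ members. It misses the true target with probability at most $M^{-p}/\epsilon$, which is negligible.

*Step 3: carry the list through the rule.* Partition the targets at random into $M^2$ classes. Another member of the list shares the true target's class with probability at most $1/M$. Fix a partition for which $y$ and the class identify the target with negligible error.

Let $h^{\rm cl}$ be the equivocation given the class. By Fano's inequality, $h^{\rm cl}((1+\epsilon)J)$ is negligible. Apply Lemma 4 to each class, with the dictionary scaled by $1+\epsilon$. Since $h\le\tilde h$, every intermediate $J'$ satisfies

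$$\mathsf E\,h^{\rm cl}\big((1+\epsilon)^2J'\big)\le h^{\rm cl}\big((1+\epsilon)J\big)+H(1+\epsilon)^{-\kappa}+\text{negligible}.$$

The right side is negligible. By (4), the MAP estimates within the classes form a list of at most $M^2$ targets that misses the truth with negligible probability, averaged over $J'$.

*Step 4: localize the posterior.* The experiment $J''=(1+\epsilon)^3J'$ splits into one of precision $(1+\epsilon)^2J'$ and an independent one of precision at least $\epsilon J''/2$. Form the list from the first, and select its maximum likelihood member using the second.

Call two targets *far* if their squared $J''$-distance exceeds $H^{3/4}$. The selected target $\hat x$ is far from the truth with probability at most

$$M^2\exp(-\epsilon H^{3/4}/16)+\text{negligible},$$

which is negligible. By sufficiency, an estimator $\hat x(y)$ in the experiment (3) with precision $J''$ does at least as well.

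Now take $\beta=1+1/\epsilon$ and scale the dictionary by $(1+\epsilon)^{3/2}$. Let $\Omega(y)$ be the $\nu$-mass of the targets far from $\hat x(y)$. Since $\|q\|_\beta\nu_j\le q_j$, the mean $\langle\Omega\rangle$ is negligible. Two targets that are not far from $\hat x$ have $d_{ij}\le4H^{3/4}$. Hence (6) and Cauchy–Schwarz give

$$S\le2H^{3/4}+\Big(\Omega\sum_{i,j}\nu_i\nu_jd_{ij}^2\Big)^{1/2}.$$

By (6) and (8),

$$\beta^2\langle US+V\rangle\le4\beta^2H^{3/4}\langle U\rangle+O(H^2)\langle\Omega\rangle^{1/2}.$$

Since $\Lambda\ge(1-e^{-2})r$, condition (5) holds with negligible $\Theta$. Lemma 3, (4) and (11) now give, for the original prior,

$$\mathsf E\,P_e\big((1+\epsilon)^3P\big)\le\frac{1+\epsilon}{1-\epsilon}P_e(J)+\text{negligible}. \tag{12}$$

*Step 5: count the rows.* Apply (12) to $J/(1+\epsilon)$, with the dictionary scaled by $\sqrt{1+\epsilon}$. The bound then holds with $(1+\epsilon)^4$ in place of $(1+\epsilon)^3$. There is a constant $c_\epsilon$ such that $5+2\log_2(eK)\le\epsilon K/(1+\epsilon)+c_\epsilon$ for all $K\ge1$. Lemma 1 therefore gives, for large $m$,

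$$K\le\operatorname{tr}J+(1+\epsilon)(r+c_\epsilon)\le\operatorname{tr}J+(1+\zeta)H.$$

Both $(1+\epsilon)^4$ and $(1+\epsilon)/(1-\epsilon)$ are at most $1+\zeta$. ∎

### Proof of part (b)

Fix a large constant $R$. Let $x_j=a\,e_j\in\mathbb R^m$ with $a^2=2(1+\zeta)m/R$, and let $J=(RH/m)I$. This is orthogonal signaling with energy $2(1+\zeta)\log m$, so $P_e(J)\to0$.

Since $\mathsf E\,xx^T=(a^2/m)I$, a projection of rank $K\le(R+c)H$, at power $1+\zeta$, carries mutual information at most

$$\frac K2\log\Big(1+\frac{(1+\zeta)a^2}m\Big)\le H\cdot\frac{R+c}2\log\Big(1+\frac{2(1+\zeta)^2}R\Big).$$

At $\zeta=0$ the coefficient of $H$ is $1-(1-c)/R+O(R^{-2})$. Choose $R$ to make it less than one, and then $\zeta>0$ so that it is at most $1-2\zeta$. Fano's inequality bounds the error probability below by $2\zeta-o(1)$. ∎

## Appendix D. Proof of Theorem 2

Here $r\ge69$, so $\Lambda-1\ge(1-e^{-2})r-1\ge0.8r$. Put $b=0.4r/\beta^2$, so that $b\ge20\log(2\beta m/\eta)$. By (6),

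$$\beta^2\langle US+V\rangle-(\Lambda-1)\langle U\rangle\le2\beta^2\langle\tau S(S-b)_+\rangle .$$

The function $t(t-b)_+$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality, Lemma 2(iii) and (7) bound the right side by

$$2\beta^2m^3\sup_{t\ge0}t(t-b)_+e^{-t/4}\le8\beta^2m^3\,b\,e^{-b/4}.$$

Now apply Lemma 3. Using $H\le m/e$ and $be^{-b/20}\le20/e$, we obtain

$$\mathsf E\,L_\beta(P)-L_\beta(J)\le4\beta^3m^3H\,b\,e^{-b/4}\le(2\beta m)^4e^{-b/5}\le\eta .$$

The performance bounds follow from (4). The rank bound follows from Lemma 1, since $K\le m$ and $r+5+2\log_2(em)\le60\beta^2\log(2\beta m/\eta)$. ∎

## Appendix E. Proof of Theorem 3

### Proof of part (a)

We may assume $k\le m$. By Lemma 2(i), $h$ is convex, and $-C(y)/2$ for a simulated observation $y$ is an unbiased estimate of its gradient. This estimate has Frobenius norm at most $\rho/4$. The set $\mathcal J_k$ has diameter at most $\sqrt{2k}$, and projection onto it requires one eigendecomposition.

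After $T$ steps, averaged projected stochastic gradient descent has expected suboptimality at most the product of these two bounds divided by $\sqrt T$ [21]. Take $T=\lceil k\rho^2/\eta^2\rceil$, and round the output by Theorem 2 with $\beta=1$. The last claim follows from (4) and Fano's bound $h\le\delta\log(em/\delta)$. ∎

### Proof of part (b)

Zuckerman [22] proved that, for every $\theta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\theta}$. Suppose an algorithm achieves rank $Bk$. Fix a sufficiently small $\theta=\theta(B)\in(0,1/2)$, and consider a graph on $n$ vertices, $n$ large, with chromatic number at most $q=\lfloor n^\theta\rfloor$. Put

$$m=n^2,\qquad k_0=\lceil40\log(2q)\rceil,\qquad k=k_0+1,\qquad s=\Big\lceil\sqrt{512\,nH/k_0}\,\Big\rceil .$$

For the $i$-th edge $\{v,v'\}$, create the targets $(in,\,se_v)$ and $(in,\,se_{v'})$ in $\mathbb R^{1+n}$. Add targets $(in,0)$ with fresh consecutive indices $i$ until there are $m$ targets.

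*A good sensor exists.* Split the color classes into at most $2q$ pieces, each of size at most $2n/q$. Let the rows of $T\in\mathbb R^{2q\times n}$ be their normalized indicators, padded with zero rows. Then $\|T\|\le1$, and $\|T(e_v-e_{v'})\|^2\ge q/n$ on every edge. Up to sign, there are at most $2q^2$ such vectors.

Let $\Gamma$ be a standard Gaussian $k_0\times2q$ matrix. With probability tending to one, $\|\Gamma\|^2\le8q$. Since $\Pr\{\chi^2_{k_0}\le k_0/2\}\le e^{-k_0/16}$, with probability tending to one $\Gamma$ also multiplies all these squared lengths by at least $k_0/2$.

Thus $\Gamma T/\sqrt{8q}$ can be chosen to be a contraction that separates the two targets of each edge by squared distance at least $s^2k_0/(16n)\ge32H$. The projection onto its row space and the first coordinate separates all pairs of targets by at least this much. It has rank at most $k$ and $P_e\le me^{-4H}=m^{-3}$.

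*Any good sensor yields a large independent set.* Suppose $P$ has rank $K\le Bk\le2Bk_0$ and $P_e\le m^{-2}$. Put $y_v=P(0,se_v)$. Adjacent vertices satisfy $\|y_v-y_{v'}\|\ge2\sqrt H$. Otherwise their two targets alone would contribute more than $\frac2m\Pr\{\mathcal N(0,1)>\sqrt H\}>m^{-2}$ to the error.

Since $\sum_v\|y_v\|^2\le s^2K$, at least half of the $y_v$ lie in a $K$-dimensional ball of radius $64\sqrt{BH}$. Greedily choose a maximal $\sqrt H$-separated subset of these points. By comparing volumes, its size is at most $(1+128\sqrt B)^K$, which is at most $n^{1/3}$ when $\theta$ is small. The open balls of radius $\sqrt H$ about its members cover these points, and each ball corresponds to an independent set. We therefore find an independent set of size at least $\sqrt n$. Independence can be checked, so repetition amplifies the success probability.

Now take a graph on $n_0$ vertices with chromatic number at most $n_0^{\theta/2}$. Remove such independent sets until fewer than $\sqrt{n_0}$ vertices remain. This colors the graph with at most $n_0^{3/4}+n_0^{1/2}$ colors. If the procedure fails on an arbitrary input, use $n_0$ colors. For large $n_0$ this approximates the chromatic number within $n_0^{1-\theta/2}$, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

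Finally, our instances have $k\ge20\theta\log m$. With $c=20\,\theta(2)$, we have $k+c\log m\le2k$, so the additive statement follows from the case $B=2$. ∎
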